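# A BIRTHDAY BOUND FOR EULER SAMPLING OF DISCRETE FLOW MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main error bound behind minimal travel sampling (Anonymous, 2026, Theorem 2) controls one step of the always-valid Euler sampler by the time variation, jump intensity and travel intensity of the rate. Its original proof uses an auxiliary one-jump generator, a Duhamel formula and occupation estimates. In this paper, we prove it by counting pairs. We observe that the sampler's limit of one jump per token can be removed without changing its output law, provided that later jumps overwrite earlier ones. The sampler then executes a list of independent, identically distributed instructions, while the exact chain chooses its instructions adaptively. Each ordered pair of instructions contributes the same amount to the error bound, so the theorem follows from the first two moments of a Poisson variable. The proof needs no additional assumption and halves the coefficient of the travel term.

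## 1 INTRODUCTION

Discrete flow models describe generation by a continuous-time Markov chain (CTMC) on token sequences (Campbell et al., 2022; Gat et al., 2024). A common way to simulate the chain is the always-valid Euler (AVE) sampler, which reads the rates once per step and lets each token jump at most once (Shaul et al., 2025).

Anonymous (2026) proposes to choose the rate so that this approximation is accurate. The guarantee supporting that proposal is their Theorem 2, which bounds the one-step error by how often and how far tokens move. That theorem is our subject. Their Theorem 1, which identifies the least-travel flux, is a classical fact about optimal transport, and we recall an elementary proof in Appendix B.6.

The only earlier proof of the error bound that we know is the original one. It follows the sampler through the step and switches off each coordinate after its first jump. It must therefore compare two evolving chains and estimate where one of them is at every intermediate time. *The theorem, however, concerns only the end of the step.*

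We use this freedom to replace the sampler by a list of i.i.d. instructions of the form "write token $v$ at position $i$". The exact chain executes instructions of the same kind, but each one perturbs the law of those that follow. Adding up these perturbations gives a factor $\binom n2$ for a list of length $n$, as in the birthday bound for sampling with and without replacement (Freedman, 1977). The complete proof is in Appendices B.1–B.3.

## 2 Preliminaries

### 2.1 Discrete flow rates

States are sequences $y\in[S]^N$, and a jump changes one coordinate. At time $s$, coordinate $i$ jumps to $v\ne y^i$ at rate

$$R_s^i(v\mid y)=\sum_{a\in[S]}R_s^i(v\mid y^i,a)\,p^i_{1|s}(a\mid y).\tag{1}$$

Here $p^i_{1|s}(\cdot\mid y)$ is the posterior of the $i$-th clean token, and $R_s^i(v\mid b,a)\ge0$ is the rate from $b$ to $v$ given the clean token $a$. Let $c$ be a metric on $[S]$, and put $c(x,y)=\sum_j c(x^j,y^j)$ for sequences. The jump and travel intensities are

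$$\Lambda_s(y)=\sum_i\sum_{v\ne y^i}R_s^i(v\mid y),\qquad C_s(y)=\sum_i\sum_{v\ne y^i}R_s^i(v\mid y)\,c(y^i,v).$$

### 2.2 Total variation and Poisson clocks

We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. This distance is jointly convex, and it cannot increase when the same random map is applied to both laws.

Let $s_1<\dots<s_n$ be the rings of a Poisson clock of rate $M$ on $[0,h]$. That is, $n$ is Poisson with mean $Mh$, and the times are $n$ sorted independent uniform points. Then

$$\mathbb E\sum_{m=1}^n s_m=\frac{Mh^2}{2},\qquad \mathbb E\binom n2=\frac{M^2h^2}{2}.\tag{2}$$

We also use Poisson thinning: if the rings receive i.i.d. labels with probabilities $q_1,q_2,\dots$, then the labels define independent Poisson clocks of rates $Mq_1,Mq_2,\dots$.

## 3 Problem and Motivation

### 3.1 One step of the sampler

Fix a step of length $h$, measure time from its beginning, and fix the initial state $x$. Let $P(x,\cdot)$ be the law of the exact chain at time $h$, and put $\lambda_i=\sum_{v\ne x^i}R_0^i(v\mid x)$. The AVE law $P^{\rm AVE}(x,\cdot)$ is that of a sequence $Z$ with independent coordinates and

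$$\Pr(Z^i=x^i)=e^{-h\lambda_i},\qquad \Pr(Z^i=v)=(1-e^{-h\lambda_i})\frac{R_0^i(v\mid x)}{\lambda_i}\quad(v\ne x^i).\tag{3}$$

If $\lambda_i=0$, then $Z^i=x^i$.

We work under the hypotheses of Anonymous (2026, Theorem 2), omitting their step index $k$. For all times in $[0,h]$ and all states, coordinates and tokens:

- **(A1)** $\sum_i\sum_{v\ne y^i}|R_s^i(v\mid y)-R_{s'}^i(v\mid y)|\le L|s-s'|$.
- **(A2)** $\sum_{v\ne b}R_s^i(v\mid b,a)\le H$.
- **(A3)** $\|p^i_{1|s}(\cdot\mid y)-p^i_{1|s}(\cdot\mid z)\|_1\le\ell\,c(y^j,z^j)$ if $y$ and $z$ agree outside a single coordinate $j\ne i$.

Set $\kappa=(N-1)H\ell$, which is their constant $c_k$. When $H=0$ nothing moves and the error is zero, so we assume $H>0$.

### 3.2 Removing the one-jump limit

Suppose that coordinate $i$ receives proposals at rate $\lambda_i$, drawn independently from $R_0^i(v\mid x)/\lambda_i$ on the tokens $v\neq x^i$. The usual reading of (3) is that the coordinate keeps its *first* proposal and ignores the others. The *last* proposal has the same law. We may therefore execute every proposal, and we never need to record which coordinates have already moved.

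## 4 Sampling by Instructions

### 4.1 A common description of both laws

An **instruction** is either a pair $(i,v)$, which writes $v$ at position $i$, or the symbol $\varnothing$, which does nothing. Put $M=NH$. For a time $s$ and a state $y$, define a law on instructions by

$$\pi_{s,y}(i,v)=\frac{R_s^i(v\mid y)}{M}\qquad(v\ne y^i),\tag{4}$$

with all remaining mass on $\varnothing$. This mass is nonnegative by (1) and (A2).

**Lemma 1 (Adaptive and independent instructions).** *Start at $x$ and execute one instruction at each ring of a Poisson clock of rate $M$ on $[0,h]$.*

*(a) If the instruction at time $s$ is drawn from $\pi_{s,y}$, where $y$ is the current state, then the final state has law $P(x,\cdot)$.*

*(b) If the instructions are i.i.d. with law $\pi_{0,x}$, independently of the clock, then the final state has law $P^{\rm AVE}(x,\cdot)$.*

Part (a) is the classical uniformization of a CTMC (Jensen, 1953; van Dijk, 1992). Part (b) is the observation of Section 3.2.

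### 4.2 The price of an instruction

To measure how much an instruction can affect later ones, we assign it the price

$$w(j,v)=H+\frac\kappa2\,c(x^j,v),\qquad w(\varnothing)=0.\tag{5}$$

The first term pays for the effect on coordinate $j$ itself. The second pays for the effect on the other $N-1$ posteriors.

**Lemma 2 (Prices add up).** *If executing $u_1,\dots,u_r$ takes $x$ to $y$, then for every $s\in[0,h]$,*

$$M\cdot\mathrm{TV}(\pi_{s,y},\pi_{0,x})\le Ls+w(u_1)+\dots+w(u_r).$$

## 5 Theoretical Analysis

**Theorem 1 (Birthday bound for AVE).** *Under (A1)–(A3), for every state $x$,*

$$\mathrm{TV}\big(P(x,\cdot),P^{\rm AVE}(x,\cdot)\big)\le\frac{h^2}{2}\Big(L+H\Lambda_0(x)+\frac\kappa2\,C_0(x)\Big).\tag{6}$$

Theorem 2 of Anonymous (2026) is the weaker inequality with $\kappa$ in place of $\kappa/2$. Neither statement restricts the step size.

The proof, in Appendix B.3, is a count. An instruction drawn from $\pi_{0,x}$ has mean price $W/M$, where $W=H\Lambda_0(x)+\frac\kappa2C_0(x)$. By Lemma 2, each pair consisting of an earlier and a later instruction contributes $W/M^2$ to the error bound. There are $M^2h^2/2$ such pairs on average, so the clock rate cancels. Summing over a time grid gives the following consequence.

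**Corollary 1 (Error over a grid).** *Let $p_t$ be the marginals of the exact chain. Suppose that (A1)–(A3) hold on each interval $[t_k,t_{k+1}]$, of length $h_k$, with constants $L_k,H_k,\ell_k$, and put $\kappa_k=(N-1)H_k\ell_k$. If AVE starts from $p_{t_0}$, its law after $K$ steps satisfies*

$$\|\widehat p_{t_K}-p_{t_K}\|_1\le\sum_{k=0}^{K-1}h_k^2\Big(L_k+H_k\,\mathbb E_{p_{t_k}}\Lambda_{t_k}+\frac{\kappa_k}2\,\mathbb E_{p_{t_k}}C_{t_k}\Big).$$

Bounding $h_kH_k$ and $h_k\kappa_k$ by their maxima recovers Corollary 2 of Anonymous (2026), again with half the travel term. Their explicit values of $H$ and $\ell$ for metric paths come from a separate verification of (A2) and (A3), and can be substituted unchanged.

## 6 Further Analysis

**Comparison with the original proof.** Table 1 lists the four steps of the original proof and what takes their place. Lemma 2 keeps the original distinction between changed and unchanged coordinates. The savings are in the other three steps. In particular, we differentiate no transition kernel and never compute the law of an intermediate state.

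Table 1: The two proofs of the one-step bound.

| Task | Anonymous (2026, Appendix C.5) | This paper |
|---|---|---|
| Represent AVE | Generator that disables moved coordinates | I.i.d. instructions |
| Compare the laws | Backward equation, Duhamel formula, test functions | Triangle inequality along a finite list |
| Use the hypotheses | Generator mismatch | Lemma 2 |
| Average the error | Occupation estimates, integrated in time | The two moments in (2) |

**Sharpness.** Our proof uses the posteriors in (1) only as probability vectors satisfying (A3). In that generality, the bound is exact to leading order.

**Proposition 1 (Leading-order equality).** *Let $N\ge2$, $L,H>0$ and $0<\ell\le2$. There are conditional rates, probability vectors $p^i_{1|s}(\cdot\mid y)$ and a state $x$ such that (A1)–(A3) hold for small $h$, all three terms of (6) are positive, and the two sides of (6) differ by $O(h^3)$.*

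We do not claim sharpness within the smaller class of Bayes posteriors of metric paths.

## 7 Conclusion

An AVE step has the same law as the result of executing a Poisson number of independent instructions. Once the exact chain is described by instructions too, the error bound of minimal travel sampling becomes a birthday bound. This gives an elementary proof under the original hypotheses, with a smaller travel coefficient.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

All assumptions appear in Sections 2 and 3.1, and all proofs appear in Appendix B. No result of Anonymous (2026) is used in them.

## A Related Work

**Error bounds for discrete samplers.** The closest work is Anonymous (2026), to which we owe the statement, its hypotheses and the case distinction in Lemma 2. Campbell et al. (2022) bound the total variation error of tau-leaping by comparing rates, and uniformization already appears in their analysis. Chen & Ying (2024) use uniformization as an exact sampler. Wan et al. (2026) represent the Euler sampler by a one-jump rate and apply a change of measure. Wei & Pearson (2026) treat birth–death flows by bounding the effects of multiple jumps and of frozen rates separately. Liang et al. (2026) analyze the Euler sampler for masked diffusion directly in total variation. In our argument, Lemma 1(b) removes the one-jump limit at no cost before any comparison is made.

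**Classical ingredients.** It is a standard fact that a coordinate refreshed by independent draws remembers only its last draw. Replacing draws one at a time is the hybrid argument (Goldwasser & Micali, 1984), a finite counterpart of the Duhamel formula. The pair count is modeled on the birthday bound (Freedman, 1977). The prices (5) play the role of Dobrushin influences, which De Sa et al. (2016) use to control stale reads in Gibbs sampling and Liu & Yin (2021) combine with Poisson clocks to parallelize single-site dynamics. Our contribution is the reduction of the AVE bound to these ingredients.

## B Proofs

### B.1 Proof of Lemma 1

In (a), the process is Markov. From state $y$ at time $s$, it changes coordinate $i$ to $v\neq y^i$ at rate $M\pi_{s,y}(i,v)=R_s^i(v\mid y)$. It is therefore the exact chain.

In (b), thinning shows that the positions receive writes independently, position $i$ at rate $\lambda_i$. That position receives no write with probability $e^{-h\lambda_i}$. Otherwise it holds the last token written there, which equals $v\ne x^i$ with probability $R_0^i(v\mid x)/\lambda_i$. This is (3). □

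### B.2 Proof of Lemma 2

By (A1), the masses that $\pi_{s,x}$ and $\pi_{0,x}$ give to pairs $(i,v)$ differ by at most $Ls/M$ in $\ell_1$. Their masses at $\varnothing$ then also differ by at most $Ls/M$, so $M\cdot\mathrm{TV}(\pi_{s,x},\pi_{0,x})\le Ls$.

It remains to compare $\pi_{s,y}$ with $\pi_{s,x}$, and we may assume $y\ne x$. By (1) and (A2), we can sample $\pi_{s,y}$ as follows. Choose $i$ uniformly and draw $a\sim p^i_{1|s}(\cdot\mid y)$. Then output $(i,v)$, for $v\ne y^i$, with probability $R_s^i(v\mid y^i,a)/H$, and output $\varnothing$ otherwise.

Condition on $i$. If $y^i\ne x^i$, bound the distance between the two output laws by $1$. If $y^i=x^i$, the procedures for $y$ and $x$ differ only in the law of $a$. The distance is then at most $\frac\ell2c(x,y)$, by (A3) applied to each differing coordinate in turn. At most $N-1$ indices are of this second kind. Averaging over $i$ and multiplying by $M=NH$ gives

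$$M\cdot\mathrm{TV}(\pi_{s,y},\pi_{s,x})\le H\,\#\{j:y^j\ne x^j\}+\frac\kappa2c(x,y)=\sum_{j:\,y^j\ne x^j}w(j,y^j).$$

The instructions $(j,y^j)$ in this sum are distinct, and each occurs among $u_1,\dots,u_r$. Since prices are nonnegative, the triangle inequality finishes the proof. □

### B.3 Proof of Theorem 1

Let $U_1,U_2,\dots$ be i.i.d. with law $\pi_{0,x}$, independent of the clock. By (4) and (5),

$$\mathbb E\,w(U_1)=\frac WM,\qquad W=H\Lambda_0(x)+\frac\kappa2C_0(x).$$

Condition on the rings $s_1<\dots<s_n$. For $0\le m\le n$, let $Q_m$ be the law of the final state when the first $m$ instructions are $U_1,\dots,U_m$ and the rest are drawn adaptively as in Lemma 1(a).

The procedures defining $Q_{m-1}$ and $Q_m$ differ only in how they draw instruction $m$. The first uses $\pi_{s_m,Y}$, where $Y$ is the state produced by $U_1,\dots,U_{m-1}$, and the second uses $\pi_{0,x}$. Lemma 2 therefore gives

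$$\mathrm{TV}(Q_{m-1},Q_m)\le\mathbb E_Y\,\mathrm{TV}(\pi_{s_m,Y},\pi_{0,x})\le\frac{Ls_m}{M}+(m-1)\frac{W}{M^2}.$$

By Lemma 1, averaging $Q_0$ and $Q_n$ over the clock gives $P(x,\cdot)$ and $P^{\rm AVE}(x,\cdot)$. Summing over $m$ and using (2),

$$\mathrm{TV}\big(P(x,\cdot),P^{\rm AVE}(x,\cdot)\big)\le\frac LM\,\mathbb E\sum_{m=1}^n s_m+\frac W{M^2}\,\mathbb E\binom n2=\frac{h^2}2(L+W).\qquad\square$$

### B.4 Proof of Corollary 1

This is the usual accumulation of one-step errors, as in Anonymous (2026). With $P_k$ and $P_k^{\rm AVE}$ the kernels of step $k$,

$$\widehat p_{t_{k+1}}-p_{t_{k+1}}=(\widehat p_{t_k}-p_{t_k})P_k^{\rm AVE}+p_{t_k}(P_k^{\rm AVE}-P_k).$$

The first term has $\ell_1$ norm at most $\|\widehat p_{t_k}-p_{t_k}\|_1$. The second has norm at most twice the average of the right side of (6) over $x\sim p_{t_k}$. Summing over $k$ proves the claim. □

### B.5 Proof of Proposition 1

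Use the tokens $\{0,1,2\}$ with all nonzero distances equal to $1$. Let $x=(0,\dots,0)$ and fix $0<\lambda<H$.

Regardless of its clean token, coordinate $1$ jumps $0\to1$ at rate $\lambda$, $1\to2$ at rate $H$, and $0\to2$ at rate $Ls$. Take $p^1_{1|s}$ constant. Each coordinate $i\ge2$ jumps $0\to1$ at conditional rate $H$ if its clean token is $1$, and has no other jumps. Let $p^i_{1|s}(\cdot\mid y)$ put mass $\frac\ell2\mathbf 1\{y^1\ne0\}$ on token $1$ and the rest on token $0$. Then (A1)–(A3) hold whenever $\lambda+Lh\le H$, and $\Lambda_0(x)=C_0(x)=\lambda$.

The AVE law is supported on $\{x,x'\}$, where $x'=(1,0,\dots,0)$. The exact chain leaves this set at rate $Ls$ from $x$ and at rate $H+\kappa/2$ from $x'$, and it never returns. At time $s$, it is at $x$ with probability $1-O(s)$ and at $x'$ with probability $\lambda s+O(s^2)$. The total variation distance is thus at least

$$\int_0^h\Big[Ls+\lambda s\Big(H+\frac\kappa2\Big)+O(s^2)\Big]ds=\frac{h^2}2\Big(L+H\lambda+\frac\kappa2\lambda\Big)+O(h^3).$$

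Theorem 1 supplies the matching upper bound. □

### B.6 The transport identity

For completeness, we also prove Theorem 1 of Anonymous (2026) without the duality theorem used there. The argument is the standard shortcutting one, and we claim no novelty for it. See Skandalis & Valette (2026) for a recent short treatment of this result.

Let $\sigma=\dot p_t$, a vector on $[S]$ with sum zero. Call a flux $J\ge0$ on pairs of distinct tokens *feasible* if inflow minus outflow equals $\sigma$ at every token. Its cost is $\sum_{a\ne b}c(a,b)J(a,b)$. The claim is that the least cost of a feasible flux equals the optimal transport cost from $[-\sigma]_+$ to $[\sigma]_+$, and that every optimal coupling attains it.

These two measures have disjoint supports, so each of their couplings is a feasible flux of the same cost. Conversely, let $J$ be feasible. The feasible fluxes costing no more than $J$ form a nonempty compact set, so one of them, $J'$, has least total mass.

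Suppose that $\delta=\min\{J'(a,z),J'(z,b)\}>0$ for some $a,b\ne z$. Subtract $\delta$ from both entries, and add $\delta$ to $J'(a,b)$ if $a\ne b$. This preserves feasibility, does not raise the cost by the triangle inequality, and lowers the total mass, which is a contradiction.

Hence no token both sends and receives under $J'$. Its outflows are therefore $[-\sigma]_+$ and its inflows are $[\sigma]_+$. Thus $J'$ is a coupling that costs no more than $J$, which proves both claims. □
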